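# A SHARP MEMORY THRESHOLD FOR POLICY GRADIENTS OF AVERAGE PATH-DEPENDENT UTILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuing control tasks are often judged by a score attached to the whole trajectory. A recent policy-gradient theorem for the long-run average of such a score requires an ergodic MDP, a smooth occupancy-measure representation, and a cancellation condition on a residual term. We replace these requirements by one growth condition. Let $\omega(L)$ bound the root-mean-square effect of the history on the expected utility of the next $L$ steps. If $\sum_L\omega(L)L^{-3/2}<\infty$, the objective is differentiable and the trajectory-based policy gradient converges to its gradient, even in a non-Markovian environment. The threshold is exact: for every growth profile with a divergent series, we construct a one-state problem in which this policy gradient has the wrong sign at every policy and every window length. When the bound holds for each history separately, we also determine, up to constants, the minimax error of estimating the gradient from one trajectory of length $N$. For $\omega(L)=L^\alpha$ with $0\le\alpha<1/2$, it is $N^{-(1-2\alpha)/(4-4\alpha)}$.

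## 1 INTRODUCTION

An agent that runs indefinitely may be evaluated by someone who remembers. Users of a service, for example, compare today's quality with the quality they have grown used to, and each decision shifts this standard slightly for a long time. A critic that scores an action over a finite window sees the immediate gain but little of the shift. We ask how much memory such a critic can tolerate.

Let $u_t$ be the utility accumulated in $t$ steps under a policy $\pi_\theta$, and put $\Delta u_t(L)=u_{t+L}-u_t$. Anonymous (2027) introduced the *average path-dependent utility* (APDU)

$$J(\theta)=\lim_{T\to\infty}\frac1T\,\mathbb E_\theta[u_T].\tag{1}$$

Their actor–critic method regresses $\Delta u_t(L)-LJ(\theta)$ on the state–action pair at time $t$. It relies on the policy-gradient theorem (PGT)

$$\nabla J(\theta)=\sum_{s,a}\mu_\theta(s,a)\,q^\tau_\theta(s,a)\,\nabla\log\pi_\theta(a\mid s),\tag{2}$$

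where $\mu_\theta$ is the occupancy measure and $q^\tau_\theta$ is the limit of the regression function as $L\to\infty$. They obtain Eq. 2 when the utility of a window is a smooth function of its empirical occupancy measure, up to a residual whose contribution is assumed to cancel.

**Contributions.** First, we prove the PGT under a growth condition on memory (Theorem 2). No occupancy representation, finite memory or cancellation is assumed. Differentiability of $J$ is a conclusion, and so is the existence of $q^\tau_\theta$ in ergodic MDPs. With the limit in $L$ taken outside the sum, Eq. 2 holds without the Markov property.

Second, for worst-case memory bounds, we give a single-trajectory gradient estimator and a matching lower bound for all adaptive learners (Theorem 3).

Finally, we show that the growth condition cannot be weakened (Theorem 4). Theorems 2 and 4 together decide, for every growth profile, whether the PGT holds throughout the corresponding class of utilities.

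## 2 RELATED WORK

**Policy-gradient theorems.** The average-reward PGT of Sutton et al. (2000) has counterparts for finite partially observed models (Baxter & Bartlett, 2001) and multichain MDPs (Lee & Ryu, 2026). General-utility RL treats known functions of the occupancy measure (Zhang et al., 2020). Kar et al. (2026) allow non-Markovian environments, with episodic or discounted objectives. We treat the undiscounted long-run objective with unbounded memory. The closest result is that of Anonymous (2027), recalled in Section 3.

**Derivatives of long-run averages.** For Markov chains, differentiability is known under spectral-gap or Lyapunov conditions (Hairer & Majda, 2010; Rhee & Glynn, 2017; Glynn & Olvera-Cravioto, 2019). For non-additive functionals, the closest work is Mathieu & Sisto (2020). They differentiate the growth rate of functionals of i.i.d. sequences whose additivity defect has bounded moments, and unlike us they allow infinite alphabets. A defect bounded in $L^2$ gives bounded memory in our sense. We allow growing memory, constrain only conditional means, and locate the exact threshold. Our proof shares their dyadic decomposition and uses the change-of-measure idea of Lebowitz & Rost (1994) and Mathieu (2015).

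**Projective conditions.** Our series is the one that Maxwell & Woodroofe (2000) introduced for the central limit theorem. Peligrad & Utev (2005) proved its optimality for that purpose, and Lemma 1 is a version of their moment inequality. Those results concern a single probability law, whereas ours concern derivatives across a family of laws.

**Estimation from one trajectory.** Johari et al. (2025) analyse truncated policy gradients under mixing assumptions. Hu & Wager (2023) obtain minimax rates for off-policy evaluation in partially observed models. Our minimax rates are for gradients and cover every profile below the threshold.

## 3 PRELIMINARIES

**Environments and policies.** The sets $\mathcal S,\mathcal A$ are finite and $\Theta\subseteq\mathbb R^d$ is open. The policy $\pi_\theta(a\mid s)$ is differentiable in $\theta$, with support independent of $\theta$. At time $t$ the agent draws $A_t\sim\pi_\theta(\cdot\mid S_t)$. The environment then draws a utility increment $X_t$ and a state $S_{t+1}$ from a kernel that may depend on the whole history. Neither this kernel nor the law of $S_0$ depends on $\theta$.

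We write $Z_t=(S_t,A_t)$ and $u_T=\sum_{t<T}X_t$, and let $\mathcal F_t$ be the history just before $A_t$ is drawn. A deterministic utility of the trajectory prefix $\tau_{0:t}$ corresponds to $X_t=u(\tau_{0:t+1})-u(\tau_{0:t})$. We speak of an *ergodic MDP* if the states follow a kernel $P(\cdot\mid S_t,A_t)$ and form an irreducible aperiodic chain under each policy.

Norms $\|\cdot\|_p$ are taken under $\mathbb P_\theta$. Throughout, $\sup_t\|X_t\|_2<\infty$ and the limit in Eq. 1 exists, for each $\theta$. The scores $\psi_t=\nabla\log\pi_\theta(A_t\mid S_t)$ satisfy $\mathbb E_\theta[\psi_t\mid\mathcal F_t]=0$ and $|\psi_t|\le b$ for some $b=b(\theta)\ge1$.

**Finite-window critics.** Write $\langle y_t\rangle=\lim_T T^{-1}\sum_{t<T}y_t$. The occupancy measure and the critic with window $L$ are defined by

$$\mu_\theta(z)=\langle\mathbb P_\theta(Z_t=z)\rangle,\qquad \mu_\theta(z)\,q_{\theta,L}(z)=\big\langle\mathbb E_\theta[\mathbf 1\{Z_t=z\}(\Delta u_t(L)-LJ(\theta))]\big\rangle.\tag{3}$$

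If $\mu_\theta(z)=0$, the last average vanishes by Cauchy–Schwarz and we set $q_{\theta,L}(z)=0$. This critic is the population version of Eq. 54 in Anonymous (2027). As in their Eqs. 148–149, $q^\tau_\theta=\lim_L q_{\theta,L}$ when the limit exists. The actor moves in the direction

$$G_L(\theta)=\sum_{s,a}\mu_\theta(s,a)\,q_{\theta,L}(s,a)\nabla\log\pi_\theta(a\mid s)=\big\langle\mathbb E_\theta[\psi_t\,\Delta u_t(L)]\big\rangle.\tag{4}$$

**The existing theorem.** Let $Y_t$ consist of a fixed number of the most recent state–action pairs, with fixed padding at negative times. In an ergodic MDP, let $\nu_\theta$ be its stationary law and $\widehat\nu_{t,L}$ its empirical law on $[t,t+L)$.

**Theorem 1** (Anonymous, 2027, Theorem 3 and Appendix C)**.** *In an ergodic MDP, suppose that $J(\theta)=F(\nu_\theta)$ and*

$$\Delta u_t(L)=LF(\widehat\nu_{t,L})+R_{t,L},\tag{5}$$

*where $F$ is $C^2$ near $\nu_\theta$ and $R_{t,L}=O_p(1)$. Suppose that the stationary conditional means of $R_{t,L}$ given $Z_t=(s,a)$ tend to limits $B_\theta(s,a)$ satisfying*

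$$\sum_{s,a}\mu_\theta(s,a)B_\theta(s,a)\nabla\log\pi_\theta(a\mid s)=0.\tag{6}$$

*Then Eq. 2 holds.*

In their derivation, the two sides of Eq. 2 differ by exactly the sum in Eq. 6, so this hypothesis is equivalent to the conclusion. They verify it for utilities that are additive on an augmented process up to boundary terms. Our proofs do not use Theorem 1.

## 4 MEMORY PROFILES

We measure memory by the finite-horizon differential value of the *history*:

$$h_{t,L}=\mathbb E_\theta[\Delta u_t(L)\mid\mathcal F_t]-LJ(\theta).$$

A **profile** is a positive nondecreasing function $\omega$ on the positive integers with $\omega(2L)\le2\omega(L)$.

- The utility has **memory $\omega$** if $\|h_{t,L}\|_2\le\omega(L)$ for all $t,L,\theta$.
- It has **worst-case memory $\omega$** if $|h_{t,L}|\le\omega(L)$ for all $t,L,\theta$ and all histories.

The doubling property loses no generality. Since $h_{t,L+L'}=h_{t,L}+\mathbb E_\theta[h_{t+L,L'}\mid\mathcal F_t]$, the smallest nondecreasing bound has this property automatically. Our positive results are local, so $\Theta$ may be shrunk to any neighbourhood of the parameter of interest.

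Call a length *dyadic* if it is a power of two. For dyadic $H$, set

$$e(H)=\frac{\omega(H)}{\sqrt H},\qquad\varepsilon(H)=\sum_{k\ge0}e(2^kH).$$

Our growth condition is

$$\sum_{L\ge1}\frac{\omega(L)}{L^{3/2}}<\infty,\qquad\text{equivalently}\qquad\varepsilon(1)<\infty.\tag{7}$$

Additive rewards in an ergodic MDP have bounded memory, locally in $\theta$. Eq. 7 allows memory of order $\sqrt L/(\log L)^{1+\gamma}$ for any $\gamma>0$.

## 5 INTRODUCING WINDOW GRADIENTS

**Motivation.** When $h_{t,L}$ grows with $L$, a Poisson equation need not be available. We instead compare windows of different lengths. For $I=[t,t+L)$, define

$$U_I=\Delta u_t(L)-LJ(\theta),\qquad h_I=h_{t,L},\qquad\Psi_I=\sum_{j\in I}\psi_j,\qquad\Gamma_I=\frac1L\mathbb E_\theta[\Psi_IU_I].$$

We call $\Gamma_I$ the *window gradient*. Let $I$ have halves $I_-$ and $I_+$, each of length $L$. Conditioning at the midpoint gives $\mathbb E_\theta[\Psi_{I_+}U_{I_-}]=0$ and $\mathbb E_\theta[\Psi_{I_-}U_{I_+}]=\mathbb E_\theta[\Psi_{I_-}h_{I_+}]$. The scores are orthogonal, so $\|\Psi_{I_-}\|_2\le b\sqrt L$. Under memory $\omega$, therefore,

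$$\Big|\Gamma_I-\tfrac12(\Gamma_{I_-}+\Gamma_{I_+})\Big|\le\frac b2\,\frac{\omega(L)}{\sqrt L}.\tag{8}$$

Eq. 7 says that these errors are summable over dyadic scales. We now state the assumptions and their first consequences, which are proved in Appendix A.

- **Assumption 1: summable memory.** The utility has memory $\omega$, and Eq. 7 holds.
- **Assumption 2: the critics are defined.** The time averages in Eq. 3 exist for each $\theta$ and each finite $L$.

**Lemma 1.** *Under Assumption 1, $\|U_I\|_2\le K\sqrt{|I|}$ for every window $I$. If the increments are bounded and the memory bound is worst-case, the same holds for $\|U_I\|_4$. The constant $K$ depends only on $\varepsilon(1)$ and the bound on the increments.*

**Lemma 2.** *Under Assumptions 1 and 2, $\Gamma_{[0,T)}$ converges along dyadic $T$ to a vector $g$. For dyadic $H$, we have $\big|H^{-1}\sum_{L=1}^HG_L(\theta)-g\big|\le b\,\varepsilon(H)/2$.*

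**Lemma 3.** *Under Assumptions 1 and 2, $J$ is differentiable at $\theta$ and $\nabla J(\theta)=g$.*

## 6 THE TRAJECTORY-BASED $q^\tau$-FUNCTION

Lemmas 2 and 3 give the PGT after averaging over window lengths. To remove this averaging, we use the fact that one variable $h_{t,L}$ cannot be strongly correlated with many past scores at once (Appendix B). This yields our main result.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold at every $\theta\in\Theta$.*

1. ***PGT in any environment.*** *The objective $J$ is differentiable and $\nabla J(\theta)=\lim_{L\to\infty}G_L(\theta)$.*
2. ***Finite-window bias.*** *For dyadic $H$,*
$$\Big|\frac1H\sum_{L=1}^HG_L(\theta)-\nabla J(\theta)\Big|\le\frac b2\,\varepsilon(H).$$
3. ***Existence of $q^\tau$.*** *In an ergodic MDP, $q^\tau_\theta=\lim_Lq_{\theta,L}$ exists and Eq. 2 holds.*

**Corollary 1.** *In an ergodic MDP, Eq. 2 holds near $\theta_0$ in each of the following cases.*

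1. ***Growing residuals.*** *Assumption 2 and Eq. 5 hold. The function $F$ is bounded and has a $\beta$-Hölder gradient near $\nu_{\theta_0}$, where $0<\beta\le1$. For some $\alpha<1/2$, $\|R_{t,L}\|_2\le CL^\alpha$ for all $t,L$ and all $\theta$ near $\theta_0$.*
2. ***Infinite memory.*** *$X_t=f(Z_t,Z_{t-1},\dots)$ for a bounded $f$ with $\sum_kv_k/\sqrt k<\infty$. Here $v_k$ is the supremum of the change in $f$ when its first $k$ arguments are held fixed.*

**Remark.** Case 1 makes Eq. 6 unnecessary once the residual is controlled in mean square, locally uniformly in $\theta$. The residual may even grow, and $F$ need not be $C^2$. Case 2 allows the sequence $v_k$ to be non-summable.

## 7 ALGORITHM AND MINIMAX RATE

Given $N$ steps and a profile satisfying Eq. 7, let $H_N$ be the smallest dyadic $H$ with $\omega(H)/H\le N^{-1/2}$.

**Algorithm 1** Window gradient estimator

1. Run $\pi_\theta$ for $N$ steps. Set $H=H_N$ and $m=\lfloor N/H\rfloor-1$.
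2. Observe the utility increments of the windows $I_i=[iH,(i+1)H)$, for $0\le i\le m$.
3. Return
$$\widehat g=\frac1{mH}\sum_{i=1}^m\Psi_{I_i}\big(\Delta u_{iH}(H)-\Delta u_{(i-1)H}(H)\big).$$

This is the APDU-Reinforce estimator of Anonymous (2027), with the preceding window as baseline. Our contribution is the choice of window and the following guarantee, proved in Appendix D. Assumption 2 is not needed.

**Theorem 3.** *Let $\omega$ be a profile satisfying Eq. 7.*

1. ***Upper bound.*** *Suppose that the policy is $C^3$ in $\theta$, that $|X_t|\le1$, and that the utility has worst-case memory $\omega$. Then $J$ is $C^1$, and for $N\ge N_0(\omega)$,*
$$\|\widehat g-\nabla J(\theta)\|_2\le C\,\varepsilon(H_N).$$
*The constant depends only on $\omega$, $\theta$ and the policy family.*
2. ***Lower bound.*** *There are an absolute constant $c>0$ and an ergodic MDP with two states, two actions and policies $\pi_\theta(1\mid s)=\theta$, with the following property. Consider any learner that knows the transitions, acts adaptively for $N$ steps, observes every increment, and returns $\widetilde g$. For some deterministic path utility with $|X_t|\le1$ and worst-case memory $\omega$,*
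$$\mathbb E\,|\widetilde g-J'(1/2)|\ge c\,\varepsilon(H_N).$$

For $\omega(L)=L^\alpha$, the window has order $N^{1/(2-2\alpha)}$ and the error has order $N^{-(1-2\alpha)/(4-4\alpha)}$. For $\omega(L)\asymp\sqrt L/(\log L)^{1+\gamma}$, the error has order $(\log N)^{-\gamma}$.

## 8 COUNTEREXAMPLES

Consider one state, actions $\{0,1\}$, and $\pi_\theta(1)=\theta\in(0,1)$. Take $X_t=c(2\widehat\theta_t-A_t)$, where $\widehat\theta_t$ is a weighted average of past actions. Action 1 has an immediate cost and a benefit twice as large that is spread over the future. If the weights spread out as $t$ grows, any fixed window eventually sees only the cost. Appendix C shows that this can be arranged within every profile that violates Eq. 7.

**Theorem 4.** *Let $\omega$ be any profile with $\sum_L\omega(L)L^{-3/2}=\infty$. On this MDP, there are deterministic utilities satisfying $|X_t|\le1$ and Assumption 2, as follows.*

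1. ***Wrong sign.*** *One has memory $\omega$, and there is $c>0$ such that, for all $\theta$ and $L$,*
$$J(\theta)=c\theta,\qquad q_{\theta,L}(a)=q^\tau_\theta(a)=-c(a-\theta),\qquad G_L(\theta)=-J'(\theta).$$
2. ***No gradient.*** *Another has worst-case memory $\omega$, and its objective is not differentiable at $\theta=1/2$.*

In the first example, the MDP is ergodic, $J$ is linear in the occupancy measure, and $q^\tau_\theta$ exists. An actor that follows the exact critic nevertheless moves toward the worst policy.

## 9 CONCLUSION

The trajectory-based PGT holds for all utilities with memory $\omega$ and well-defined critics if and only if $\sum_L\omega(L)L^{-3/2}$ converges. Under worst-case memory, the tail of the same series gives the minimax error of gradient estimation. Necessity is a statement about classes, and an individual utility with longer memory may still satisfy the PGT. We do not address adaptation to an unknown profile or global convergence of policy optimization.

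## A APPENDIX: THEORY OF WINDOW GRADIENTS

We drop $\theta$ from expectations when it is fixed. Constants $C$ may change from line to line, but never depend on times or window lengths.

### A.1 Proof of Lemma 1

First let $|I|=2^n$. Partition $I$ into consecutive windows $I'$ of length $2^k$, and let $Q_k$ be the sum of their values $h_{I'}$. Then

$$U_I=(U_I-Q_0)+\sum_{k<n}(Q_k-Q_{k+1})+h_I.$$

The first term is the sum of the martingale differences $X_j-\mathbb E[X_j\mid\mathcal F_j]$. If $I'$ starts at $j$ and has halves $I'_-,I'_+$, then

$$h_{I'_-}+h_{I'_+}-h_{I'}=h_{I'_+}-\mathbb E[h_{I'_+}\mid\mathcal F_j].$$

Thus $Q_k-Q_{k+1}$ is a sum of $2^{n-k-1}$ martingale differences, each of $L^2$ norm at most $\omega(2^k)$. Orthogonality gives

$$\|U_I\|_2\le2^{n/2}\Big(\sup_j\|X_j\|_2+\sum_{k\le n}e(2^k)\Big).$$

A sum of $r$ martingale differences bounded by $a$ has $L^4$ norm at most $2a\sqrt r$, by integrating Azuma's inequality. The same decomposition therefore proves the $L^4$ bound.

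For general $I$, split according to the binary expansion of $|I|$. This costs a factor of at most $(1-2^{-1/2})^{-1}$. □

### A.2 Proof of Lemma 2

Let $H\le T$ be dyadic and $0\le j<H$. Iterating Eq. 8 gives

$$\Big|\Gamma_{[j,j+T)}-\frac HT\sum_{i<T/H}\Gamma_{[j+iH,\,j+(i+1)H)}\Big|\le\frac b2\varepsilon(H).$$

Averaging over $j$, we obtain

$$\Big|\frac1H\sum_{j<H}\Gamma_{[j,j+T)}-\frac1T\sum_{t<T}\Gamma_{[t,t+H)}\Big|\le\frac b2\varepsilon(H).\tag{9}$$

Fix $H$ and let $T\to\infty$. Shifting $[0,T)$ by $j<H$ changes $\Psi$ and $U$ by $O(H)$ in $L^2$. Both have norm $O(\sqrt T)$, by orthogonality and Lemma 1 respectively. Hence $\Gamma_{[j,j+T)}-\Gamma_{[0,T)}\to0$.

A score is uncorrelated with earlier increments, so

$$\Gamma_{[t,t+H)}=\frac1H\sum_{i<H}\mathbb E[\psi_{t+i}\,\Delta u_{t+i}(H-i)].$$

By Eq. 4, the second average in Eq. 9 tends to $\overline G_H=H^{-1}\sum_{L=1}^HG_L$. Therefore

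$$\limsup_T|\Gamma_{[0,T)}-\overline G_H|\le b\,\varepsilon(H)/2.$$

Since $\varepsilon(H)\to0$, the sequence $\Gamma_{[0,T)}$ is Cauchy along dyadic $T$, and its limit satisfies the stated bound. □

### A.3 Proof of Lemma 3

For small $x\in\mathbb R^d$, put

$$\zeta_t=\frac{\pi_{\theta+x}(A_t\mid S_t)}{\pi_\theta(A_t\mid S_t)}-1,\qquad\Lambda_T=\prod_{t<T}(1+\zeta_t).$$

Then $\Lambda_T$ is the density of $\mathbb P_{\theta+x}$ with respect to $\mathbb P_\theta$ on $\mathcal F_T$, and the $\zeta_t$ are martingale differences. There are finitely many state–action pairs, so $\zeta_t=x^\top\psi_t+o(|x|)$ uniformly. In particular, $|\zeta_t|\le\zeta:=2b|x|$ for small $x$.

Suppose $T\zeta^2\le1$. For $t\le T$ we have $\|\Lambda_t-1\|_2^2\le(1+\zeta^2)^t-1\le2t\zeta^2$. Both sums in

$$\Lambda_T-1-x^\top\Psi_{[0,T)}=\sum_{t<T}(\Lambda_t-1)\zeta_t+\sum_{t<T}(\zeta_t-x^\top\psi_t)$$

have orthogonal terms. The left side therefore has $L^2$ norm at most $T\zeta^2+\sqrt T\,o(|x|)$.

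Next, $\mathbb E_\theta[(\Lambda_T-1)U_{[0,T)}]=\mathbb E_{\theta+x}u_T-\mathbb E_\theta u_T$. By the memory bound at both parameters, this is within $2\omega(T)$ of $T(J(\theta+x)-J(\theta))$. Cauchy–Schwarz and Lemma 1 now give

$$|J(\theta+x)-J(\theta)-x^\top\Gamma_{[0,T)}|\le\frac{2\omega(T)}T+4Kb^2\sqrt T|x|^2+o(|x|).$$

Fix $0<\eta\le1/(4b)$ and choose dyadic $T$ with $\eta\le\sqrt T|x|<2\eta$. Then $T\zeta^2\le1$. As $x\to0$, we have $T\to\infty$, $\Gamma_{[0,T)}\to g$, and $\omega(T)/(T|x|)\le e(T)/\eta\to0$. Thus

$$\limsup_{x\to0}\frac{|J(\theta+x)-J(\theta)-x^\top g|}{|x|}\le8Kb^2\eta.$$

Letting $\eta\to0$ finishes the proof. □

## B APPENDIX: THEORY OF THE $q^\tau$-FUNCTION

### B.1 Removing the average over window lengths

The second half of the next proof is a discrete form of the classical embedding of the Besov space $B^{1/2}_{2,1}(\mathbb R)$ into $C_0(\mathbb R)$.

**Lemma 4.** *Let Assumption 1 hold. Let $\phi_t\in L^2$ be real and $\mathcal F_{t+1}$-measurable, with*

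$$\sum_t(\mathbb E[\phi_tV])^2\le D^2\|V\|_2^2\qquad\text{for all }V\in L^2.\tag{10}$$

*If $c_L=\langle\mathbb E[\phi_tU_{[t,t+L)}]\rangle$ exists for each $L$, then $c_L$ converges as $L\to\infty$.*

*Proof.* For $j\ge1$, conditioning on $\mathcal F_{t+j}$ and shifting the time average gives

$$c_{j+L}-c_j=\langle\mathbb E[\phi_{t-j}h_{t,L}]\rangle,$$

where $\phi_t=0$ for $t<0$. Square, apply Jensen's inequality to the time average, and sum over finitely many $j$ using Eq. 10. Letting the number of terms grow yields

$$\sum_{j\ge1}(c_{j+L}-c_j)^2\le D^2\omega(L)^2.\tag{11}$$

Put $a_k(j)=2^{-k}\sum_{0\le i<2^k}c_{j+i}$ and

$$d_k(j)=a_{k+1}(j)-a_k(j)=2^{-k-1}\sum_{0\le i<2^k}(c_{j+i+2^k}-c_{j+i}).$$

By Eq. 11 and Cauchy–Schwarz, $|d_k(j)|\le De(2^k)/2$. Hence $a_k(j)$ converges as $k\to\infty$. Its limit $a$ does not depend on $j$, because

$$|a_k(j+1)-a_k(j)|=2^{-k}|c_{j+2^k}-c_j|\le D\,2^{-k}\omega(2^k)\to0.$$

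Eq. 11 also shows that $d_k(j)\to0$ as $j\to\infty$, for each fixed $k$. By dominated convergence, $a-c_j=\sum_{k\ge0}d_k(j)\to0$. □

### B.2 Proof of Theorem 2

Differentiability and part 2 follow from Lemmas 2 and 3.

Let $\phi_t$ be one coordinate of $\psi_t$. These variables are orthogonal, so Bessel's inequality gives Eq. 10 with $D=b$. By Lemma 4, $G_L$ converges. Its Cesàro means have the same limit, which is $\nabla J(\theta)$ by part 2. This proves part 1.

For part 3, take $\phi_t=\mathbf 1\{Z_t=z\}-\mathbb P(Z_t=z)$. In a finite ergodic chain, $|\mathbb E[\phi_t\phi_j]|\le C\lambda^{|t-j|}$ for some $\lambda<1$. The Gram matrix is therefore bounded on $\ell^2$, which gives Eq. 10 by duality.

The sequence $\mathbb EU_{[t,t+L)}$ is bounded in $t$ and has time average zero by Eq. 1. Since $\mathbb P(Z_t=z)\to\mu_\theta(z)$, it follows that $c_L=\mu_\theta(z)q_{\theta,L}(z)$. By Lemma 4, $q_{\theta,L}(z)$ converges. Passing to the limit in Eq. 4 gives Eq. 2. □

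### B.3 Proof of Corollary 1

Some power of the state transition matrix has positive entries at $\theta_0$. By continuity, the chain mixes geometrically with a common rate $\lambda<1$ for $\theta$ near $\theta_0$.

**Case 1.** Sums of any fixed function of $Y_t$ have bounded worst-case memory. Applying Lemma 1 to indicators gives $\|\widehat\nu_{t,L}-\nu_\theta\|_4\le CL^{-1/2}$. The assumptions on $F$ imply

$$|F(\nu)-F(\nu_\theta)-\nabla F(\nu_\theta)^\top(\nu-\nu_\theta)|\le C|\nu-\nu_\theta|^{1+\beta}$$

for all distributions $\nu$ and all $\theta$ near $\theta_0$. Let $r_\theta(y)=F(\nu_\theta)+\nabla F(\nu_\theta)^\top(\mathbf 1_y-\nu_\theta)$, which is the proxy reward of Anonymous (2027). Since $2(1+\beta)\le4$, Eq. 5 yields

$$\Big\|\Delta u_t(L)-\sum_{j=t}^{t+L-1}r_\theta(Y_j)\Big\|_2\le C\big(L^{(1-\beta)/2}+L^\alpha\big).$$

Thus $J(\theta)=F(\nu_\theta)$, and the utility has memory $CL^{\max\{\alpha,(1-\beta)/2\}}$. This profile satisfies Eq. 7.

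**Case 2.** The function $f$ is within $v_k$ of a function of its first $k$ arguments, and $v_k\to0$. It follows that Assumption 2 holds and that $J$ is the stationary mean of $f$. For $j\ge2$, taking $k=\lfloor j/2\rfloor$ gives

$$|\mathbb E[X_{t+j}\mid\mathcal F_t]-J|\le2v_{\lfloor j/2\rfloor}+C\lambda^{j/2}.$$

The utility therefore has worst-case memory $\omega(L)=C(1+\sum_{k\le L}v_k)$. This is a profile because $v_k$ is nonincreasing. Exchanging the sums in Eq. 7 bounds that series by $C(1+\sum_kv_k/\sqrt k)$. □

## C APPENDIX: CONSTRUCTION OF THE COUNTEREXAMPLES

### C.1 Distributing memory over scales

The following selection is related to the frequency envelopes of Tao (2001). Write $e_k=e(2^k)$.

**Lemma 5.** *Let $\omega$ be a profile with $(e_k)$ bounded, and let $n\ge0$. There are weights $w_k\in[0,e_k]$, vanishing for $k<n$, such that*

$$\sum_kw_k\ge\frac{\varepsilon(2^n)}{312},\qquad\sum_kw_k2^{-k/2}\min(L,2^k)\le\omega(L)\quad\text{for all }L\ge1.\tag{12}$$

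*Proof.* Put $\kappa=2^{-1/4}$. The profile properties give $e_k\kappa^{2|k-j|}\le e_j$ for all $j,k$. Call $k\ge n$ a *peak* if $e_i\kappa^{|i-k|}\le e_k$ for all $i\ge n$.

For $j\ge n$, the maximum of $e_k\kappa^{|k-j|}$ over $k\ge n$ is attained and is at least $e_j$. Any maximizer is a peak, by the triangle inequality. Summing over $j$ gives

$$\varepsilon(2^n)\le\frac{1+\kappa}{1-\kappa}\sum_{k\text{ peak}}e_k\le12\sum_{k\text{ peak}}e_k.$$

Now fix $j\ge0$, and let $k_+$ be the first peak at or after $j$, if there is one. For all peaks $k\ge k_+$,

$$e_k\kappa^{2(k-j)}\le e_{k_+}\kappa^{2(k_+-j)}\kappa^{k-k_+}\le e_j\kappa^{k-k_+}.$$

The same argument applies to the left of $j$. Hence $\sum_{k\text{ peak}}e_k\kappa^{2|k-j|}\le2e_j/(1-\kappa)\le13e_j$.

If $2^j\le L<2^{j+1}$, then $2^{-k/2}\min(L,2^k)\le2\cdot2^{j/2}\kappa^{2|k-j|}$. So Eq. 12 holds with $w_k=e_k/26$ at peaks and $w_k=0$ elsewhere. □

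### C.2 Proof of Theorem 4

Replace $\omega$ by the smaller profile $\min\{\omega(L),\sqrt L\}$. Then $e_k\le1$, and $\sum_ke_k$ still diverges. Take the weights of Lemma 5 with $n=0$, so that $\sum_kw_k=\infty$. For $2^k\le t$, let $\overline A_{t,k}$ be the mean of $A_{t-2^k},\dots,A_{t-1}$.

**Wrong sign.** Let $k_0$ be the first index with $w_{k_0}>0$, and put $c=\min\{w_{k_0},1/2\}$. For $t<2^{k_0}$, set $X_t=cA_t$. For later times, set

$$\Sigma_t=\sum_{2^k\le t}w_k,\qquad\widehat\theta_t=\frac1{\Sigma_t}\sum_{2^k\le t}w_k\overline A_{t,k},\qquad X_t=c(2\widehat\theta_t-A_t).$$

Then $|X_t|\le1$ and $\mathbb E_\theta X_t=c\theta$, so $J(\theta)=c\theta$.

For $j\ge t$, we have $\mathbb E[A_j-\theta\mid\mathcal F_t]=0$. The variable $\mathbb E[\overline A_{j,k}-\theta\mid\mathcal F_t]$ has $L^2$ norm at most $2^{-k/2}/2$, and it vanishes when $j\ge t+2^k$. By Eq. 12,

$$\|h_{t,L}\|_2\le\frac c{w_{k_0}}\sum_kw_k2^{-k/2}\min(L,2^k)\le\omega(L).$$

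For $j>t\ge2^{k_0}$, the coefficient of $A_t$ in $\widehat\theta_j$ is at most $\Sigma_t^{-1}\sum_kw_k2^{-k}\le2/\Sigma_t$. The actions are independent, so

$$\mathbb E[U_{[t,t+L)}\mid A_t=a]=-c(a-\theta)+O(L/\Sigma_t).$$

Since $\Sigma_t\to\infty$, Assumption 2 holds with $q_{\theta,L}(a)=-c(a-\theta)$. Finally, $G_L=q_{\theta,L}(1)-q_{\theta,L}(0)=-c$.

**No gradient.** Use the increments

$$f_t=\sum_{2^k\le t}w_k2^{-k/2}\operatorname{sgn}\big(\overline A_{t,k}-\tfrac12\big).\tag{13}$$

Eq. 12 with $L=1$ gives $|f_t|\le1$. The series converges uniformly, and each term is eventually a fixed function of finitely many recent actions. Hence Assumption 2 holds and

$$J(\theta)=\sum_kw_k2^{-k/2}M_k(\theta),\qquad M_k(\theta)=\mathbb E_\theta\operatorname{sgn}\big(\overline A_{2^k,k}-\tfrac12\big).$$

The $k$th term of $f_j$ is independent of $\mathcal F_t$ once $j\ge t+2^k$. By Eq. 12, the worst-case memory is at most $2\omega$.

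Each $M_k$ is nondecreasing, by monotone coupling. Let $V$ be a sum of $2^k$ independent fair signs. The score identity and Hölder's inequality give

$$M_k'(1/2)=2\,\mathbb E|V|\ge2\,\frac{(\mathbb EV^2)^{3/2}}{(\mathbb EV^4)^{1/2}}\ge2\sqrt{2^k/3}\ge2^{k/2}.$$

All difference quotients of the $M_k$ are nonnegative, so Fatou's lemma yields

$$\liminf_{x\to0}\frac{J(1/2+x)-J(1/2)}x\ge\sum_kw_k.\tag{14}$$

The right side is infinite. Taking $X_t=f_t/2$ proves part 2. □

## D APPENDIX: ANALYSIS OF THE ALGORITHM

### D.1 Bias after an arbitrary history

For a fixed history, regard $W_{t,L}(\theta)=\mathbb E_\theta[\Delta u_t(L)\mid\mathcal F_t]$ as a function of $\theta$.

**Lemma 6.** *Under the hypotheses of Theorem 3(1), $J$ is $C^1$. For all $t$, all histories and all dyadic $H$,*

$$|H^{-1}\nabla W_{t,H}(\theta)-\nabla J(\theta)|\le C\varepsilon(H),$$

*locally uniformly in $\theta$.*

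*Proof.* Take a closed ball of radius $2r$ in $\Theta$, a point $\theta$ in the concentric ball of radius $r$, and a unit vector $v$. All constants below are uniform in $\theta$ and $v$.

Let $\mathcal W_L$ be the set of functions $x\mapsto W_{t,L}(\theta+xv)$ on $[-r,r]$, over all times and histories. For $0\le i\le3$, define

$$D_i(L)=\sup_{W,\widetilde W\in\mathcal W_L}\|W^{(i)}-\widetilde W^{(i)}\|_\infty.$$

These numbers are finite, with $D_3(1)\le C$ and $D_0(L)\le2\omega(L)$.

*Step 1: a recursion.* Splitting a window in half writes any $W\in\mathcal W_{2L}$ as

$$W(x)=W_0(x)+\int W_y(x)\,p_x(y)\,\rho(dy),\qquad W_0,W_y\in\mathcal W_L.$$

Here $y$ is the trajectory over the first half, and $p_x(y)$ is the product of its action probabilities. The finite measure $\rho$ collects the environment kernels and does not depend on $x$.

Let $\ell=\log p_x$. Under $p_x\,d\rho$, Azuma's inequality gives $\|\ell'\|_4\le C\sqrt L$. Also $|\ell''|,|\ell'''|\le CL$. The ratios $p_x^{(i)}/p_x$ for $i=1,2,3$ are $\ell'$, $(\ell')^2+\ell''$ and $(\ell')^3+3\ell'\ell''+\ell'''$. Hence $\int|p_x^{(i)}|\,d\rho\le CL^{i/2}$.

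Moreover $\int p_x^{(i)}\,d\rho=0$ for $i\ge1$. In Leibniz's rule, we may thus replace $W_y$ by $W_y-W_0$ in every term where $p_x$ is differentiated. This gives

$$\Big|W^{(i)}-W_0^{(i)}-\int W_y^{(i)}p_x\,d\rho\Big|\le C\sum_{j<i}L^{(i-j)/2}D_j(L).\tag{15}$$

Applying Eq. 15 with $i=3$ to two members of $\mathcal W_{2L}$, we get

$$D_3(2L)\le2D_3(L)+C\big(L^{1/2}D_2(L)+LD_1(L)+L^{3/2}D_0(L)\big).\tag{16}$$

*Step 2: interpolation.* For $f\in C^3[-r,r]$ and $0<\delta\le r/2$, the Landau–Kolmogorov inequality states that

$$\delta\|f'\|_\infty+\delta^2\|f''\|_\infty\le C\big(\|f\|_\infty+\delta^3\|f'''\|_\infty\big).$$

It follows from Taylor expansions with steps $\delta$ and $2\delta$ toward the centre of the interval. Take $\delta=\eta/\sqrt L$ with $\eta\le\min\{1,r/2\}$. Then

$$L^{1/2}D_2(L)+LD_1(L)\le C\eta D_3(L)+C\eta^{-2}L^{3/2}\omega(L).\tag{17}$$

For a sufficiently small fixed $\eta$, Eqs. 16 and 17 give

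$$D_3(2L)\le\tfrac52D_3(L)+CL^{3/2}\omega(L).$$

The quantity $L^{3/2}\omega(L)$ grows by a factor of at least $2^{3/2}>5/2$ when $L$ doubles. By induction, $D_3(L)\le CL^{3/2}\omega(L)$ for dyadic $L$. Eq. 17 then gives $D_1(L)\le C\sqrt L\,\omega(L)$.

*Step 3: summation.* Eq. 15 with $i=1$ now yields $|W'-2W_0'|\le C\sqrt L\,\omega(L)$. Since $v$ is arbitrary,

$$\Big|\frac{\nabla W_{t,2L}}{2L}-\frac{\nabla W_{t,L}}L\Big|\le Ce(L).$$

The continuous functions $\nabla W_{t,L}/L$ therefore converge uniformly on the smaller ball, along dyadic $L$. Since $W_{t,L}/L\to J$, the function $J$ is $C^1$ and their limit is $\nabla J$. Summing over dyadic $L\ge H$ proves the bound. □

### D.2 Proof of the upper bound in Theorem 3

We have $H=H_N\to\infty$ as $N\to\infty$. Once $H\ge2$, minimality gives $\omega(H/2)/(H/2)>N^{-1/2}$, and so

$$\sqrt{H/N}\le2e(H)\le2\varepsilon(H).$$

In particular $H/N\to0$, and $m\ge N/(2H)$ for large $N$.

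Write $\widehat g=m^{-1}\sum_{i=1}^m\widehat g_i$, where $\widehat g_i=H^{-1}\Psi_{I_i}(U_{I_i}-U_{I_{i-1}})$. Lemma 1 and $\|\Psi_{I_i}\|_4\le C\sqrt H$ give $\|\widehat g_i\|_2\le C$. The baseline $U_{I_{i-1}}$ is $\mathcal F_{iH}$-measurable, so the score identity gives

$$\mathbb E[\widehat g_i\mid\mathcal F_{iH}]=H^{-1}\nabla W_{iH,H}(\theta).$$

By Lemma 6, this is within $C\varepsilon(H)$ of $\nabla J(\theta)$. The differences $\widehat g_i-\mathbb E[\widehat g_i\mid\mathcal F_{iH}]$ are orthogonal. Therefore

$$\|\widehat g-\nabla J(\theta)\|_2\le C\varepsilon(H)+Cm^{-1/2}\le C\varepsilon(H).\qquad\square$$

### D.3 Proof of the lower bound in Theorem 3

We use Le Cam's two-point method (see Tsybakov, 2009). Let the states be independent fair signs, regardless of the actions. Take the weights of Lemma 5 with $2^n=H_N$, and define $f_t$ by Eq. 13. Eq. 12 with $L=H_N$ gives

$$|f_t|\le\omega(H_N)/H_N\le N^{-1/2}.$$

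For a sequence $(\xi_t)$ in $[-1/2,1/2]$ and a choice of sign, consider the deterministic path utility with increments

$$X_t^\pm=\xi_tS_{t+1}\pm f_t/8.$$

The first term has conditional mean zero. The calculation following Eq. 13 therefore shows that each such utility has worst-case memory $\omega$, and clearly $|X_t^\pm|\le1$. By Lemma 6 and Eq. 14, its derivative at $1/2$ is $\pm g_N$, where

$$g_N\ge\frac18\sum_kw_k\ge\frac{\varepsilon(H_N)}{2496}$$

does not depend on $(\xi_t)$.

Draw the $\xi_t$ independently from the symmetric density $p(x)=2\cos^2(\pi x)\mathbf 1\{|x|\le1/2\}$. Let $\mathbb Q_\pm$ be the resulting laws of the learner's observations and internal randomness. Given the past and the action, $X_t^\pm$ is independent of $S_{t+1}$ and has density $p(\cdot\mp f_t/8)$.

The function $\sqrt p$ is absolutely continuous, and its derivative has $L^2(\mathbb R)$ norm $\pi$. The two conditional densities thus have Hellinger affinity at least

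$$1-\frac{\pi^2}2\Big(\frac{f_t}4\Big)^2\ge1-\frac{\pi^2}{32N}.$$

The learner's action rule is the same under both laws. Integrating one step at a time, from the last to the first, gives

$$\int\sqrt{d\mathbb Q_+\,d\mathbb Q_-}\ge\Big(1-\frac{\pi^2}{32N}\Big)^N>\frac23.$$

By Cauchy–Schwarz, $\int\min(d\mathbb Q_+,d\mathbb Q_-)\ge\frac12(2/3)^2=2/9$. Since $|\widetilde g-g_N|+|\widetilde g+g_N|\ge2g_N$, we obtain

$$\tfrac12\mathbb E_{\mathbb Q_+}|\widetilde g-g_N|+\tfrac12\mathbb E_{\mathbb Q_-}|\widetilde g+g_N|\ge\tfrac29g_N.$$

The left side is an average of the learner's risks over signs and sequences $(\xi_t)$. For at least one such choice, the risk is at least $2g_N/9\ge c\,\varepsilon(H_N)$. □
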